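# Optimal Prefix Codes for Convex Combinations of Average, Exponential and Maximum Length: Algorithms and a Hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies binary prefix codes, with integer codeword lengths, that minimize a fixed convex combination of finitely many exponential lengths $\frac1t\log\sum_x p(x)2^{tl(x)}$ with rational parameters. The values $t=0$ and $t=\infty$ give the average and the maximum length. It is shown that an exactly optimal code can be computed in polynomial time whenever all exponents are nonnegative. For two terms with distinct finite exponents $t_1,t_2>-1$ and positive weights $\alpha_1,\alpha_2$, the problem is polynomial if $t_1/\alpha_1+t_2/\alpha_2\ge0$, and NP-hard otherwise. The combination of average and exponential length proposed by Charalambous, Charalambous and Rezaei is polynomial for every positive exponent and NP-hard for every negative one. The algorithm lists polynomially many candidates for the top of the code tree, and completes each by submodular minimization.

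## I. Introduction

Optimal prefix codes are known for many pay-offs that consist of a single expectation. Huffman's algorithm [2] minimizes the average length. A modified merging rule [4]–[6] minimizes Campbell's exponential length [3]. Package-Merge handles a limit on the maximum length [8] and expectations of convex functions of the length [9].

Charalambous, Charalambous and Rezaei [1] proposed to trade such criteria against each other through convex combinations. They characterized the optimal real-valued lengths when the average length is combined with the maximum length, or with an exponential length of nonnegative exponent. Rounding these lengths may lose up to one bit. They left the integer-valued problems open.

The objective of this paper is to determine when convex combinations of this kind can be minimized exactly over actual prefix codes. The family has an intrinsic description. Mu, Pomatto, Strack and Tamuz [10] consider statistics of bounded random variables that fix constants, are monotone under stochastic dominance, and are additive over independent sums. They prove that these are exactly the mixtures of exponential means with exponents in $[-\infty,\infty]$. For codeword lengths, additivity means that pay-offs add when codes for independent sources are concatenated. The present paper treats finite mixtures with no term at $-\infty$.

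### A. Problem Formulation and Discussion of Results

Consider a source with $n\ge2$ symbols and probabilities $0<p_1\le\dots\le p_n$. A *code* is a vector $\mathbf l$ of positive integers with $\sum_i2^{-l_i}\le1$. It is *complete* if equality holds. Write $\log=\log_2$, and define

$$\mathbb K_t(\mathbf l,\mathbf p)\triangleq\frac1t\log\sum_ip_i2^{tl_i}\quad(t\neq0),\qquad \mathbb K_0(\mathbf l,\mathbf p)\triangleq\sum_ip_il_i .$$

Fix $d\ge1$, rational exponents $t_1<\dots<t_d$, and rational weights $\alpha_1,\dots,\alpha_d>0$, $\alpha_\infty\ge0$ with sum one.

**Problem 1.** Given a rational probability vector $\mathbf p$, written in binary, find a code minimizing

$$\mathbb L(\mathbf l,\mathbf p)\triangleq\sum_{j=1}^d\alpha_j\mathbb K_{t_j}(\mathbf l,\mathbf p)+\alpha_\infty\max_il_i .$$

The pay-off is not part of the input. Constants, including the degrees of polynomials, may depend on it. The results are stated in terms of the quadratic form

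$$Q(y)\triangleq\sum_{j=1}^d\kappa_jy_j^2,\qquad\kappa_j\triangleq\frac{t_j}{\alpha_j}.$$

Definiteness of $Q$ always refers to its restriction to the hyperplane $\sum_jy_j=0$.

**Theorem 1.**

1. If $Q$ is positive semidefinite and $t_1>-1$, then Problem 1 is solvable in polynomial time.
2. If $d\ge2$, $Q$ is negative definite, $t_d>-1$ and $\alpha_\infty=0$, then Problem 1 is NP-hard.
3. If $\alpha_\infty>0$, or if $d\ge2$ and $\kappa_{d-1}+\kappa_d\ge0$, then Problem 1 is solvable in time $n^{O(\log n)}$ times a polynomial in the input size.

The range $t>-1$ is that of Campbell's coding theorem, in which the associated Rényi order $1/(1+t)$ is positive. Evaluating $Q$ gives the following consequences.

**Corollary 1.**

1. If all exponents are nonnegative, then Problem 1 is polynomial, with or without the maximum length term.
2. If $\alpha_\infty=0$, $d\ge2$ and $-1<t_d\le0$, then Problem 1 is NP-hard.
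3. If $\alpha_\infty=0$, $d=2$ and $t_1>-1$, then Problem 1 is polynomial when $t_1/\alpha_1+t_2/\alpha_2\ge0$, and NP-hard otherwise.
4. For rational $t$ and rational $\alpha\in(0,1)$, the two-parameter pay-off $\alpha\mathbb K_t+(1-\alpha)\mathbb K_0$ of [1] is polynomial for $t>0$ and NP-hard for $t<0$.

### B. Relations to Literature

The combination of maximum and average length reduces to length-limited coding, for which fast algorithms are available [8], [11], [12]. A combination of two finite exponents is instead a nonlinear function of two expectations.

The closest earlier result is Larmore's algorithm for minimum delay codes [7], later accelerated by Baer [9]. It optimizes a nonlinear function of the first two moments of the length by searching a planar convex hull. Section III-B follows that strategy. For general path problems, searching the hull takes quasi-polynomial time [13], and the hull can have $n^{\Omega(\log n)}$ vertices even in planar graphs [14]. The proof of Theorem 1 avoids enumerating the hull. We are not aware of an earlier polynomial algorithm or hardness result for Problem 1 with $d\ge2$.

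Several tools are borrowed. The cells used below are Larmore's nodes [7], and the merged lists are those of Package-Merge [8]. The description of a tree by counts of internal nodes, with its Monge property, is due to Larmore and Przytycka (see [11]). Parker and Ram [15] viewed the average length as a submodular function on a lattice of trees. The new step here is to find a sublattice on which the *nonlinear* pay-off becomes a submodular problem.

Section II proves the algorithmic parts of Theorem 1. Section III proves the hardness part and gives an explicit $O(n^4)$ algorithm for the two-parameter pay-offs of [1] with $t>0$. Section IV contains examples, and Section V states what remains open.

## II. Level Weights and Merging Rule

A code is *standard* if it is complete and $l_1\ge\dots\ge l_n$. Sorting the lengths and shortening codewords do not increase the pay-off, so some optimal code is standard. Its lengths are less than $n$.

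Identify a code with its set of *cells* $(i,k)$, $1\le k\le l_i$. The cell $(i,k)$ lies on *level* $k$ and has *width* $2^{-k}$. The Kraft inequality says that the total width is at least $n-1$. Let $m_k$ be the number of cells on level $k$, and let $T_k$ be the probability that the length is at least $k$. For sorted lengths, $T_k=S(m_k)$, where $S(m)\triangleq p_1+\dots+p_m$ is convex.

Put $a_j\triangleq2^{t_j}$. For $T\in\mathbb R^n$ define

$$X_j(T)\triangleq\sum_ka_j^{k-1}T_k,\qquad Z_j\triangleq1+(a_j-1)X_j,\qquad K_j\triangleq\frac{\log Z_j}{t_j},\qquad\Phi\triangleq\sum_j\alpha_jK_j,$$

wherever all $Z_j$ are positive, with $K_j\triangleq X_j$ if $t_j=0$. Then $\mathbb L=\Phi(T)+\alpha_\infty\max_il_i$. The *level weights* are

$$\omega_k(T)\triangleq\frac{\partial\Phi}{\partial T_k}=\sum_j\lambda_ja_j^{k-1},\qquad\lambda_j(T)\triangleq\frac{\alpha_j(a_j-1)}{Z_j\ln a_j}>0,$$

with $\lambda_j\triangleq\alpha_j$ if $t_j=0$. The derivatives in directions $f,f'$ are

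$$\partial_f(\alpha_jK_j)=\lambda_jX_j(f),\qquad\partial_f\partial_{f'}(\alpha_jK_j)=-(\ln2)\,\kappa_j\lambda_j^2X_j(f)X_j(f').\tag{1}$$

The first lemma shows that polynomial precision suffices for exact optimization.

**Lemma 1.** The pay-offs of two codes with lengths at most $n$ are equal or differ by at least $2^{-\mathrm{poly}(I)}$, where $I$ is the input size.

*Proof.* See Appendix A. ∎

Let $H\triangleq\lceil C\log n\rceil$, where $C$ is a sufficiently large constant. The *head* of a standard code is $(m_1,\dots,m_H)$. The head and the remaining levels are found by different methods.

### A. The First Levels

**Lemma 2.** Suppose that $Q$ is positive semidefinite. If $T,T^\circ$ belong to two codes and $\sum_k\omega_k(T^\circ)(T_k-T_k^\circ)\le0$, then $\Phi(T)\le\Phi(T^\circ)$.

*Proof.* If $d=1$, then $\Phi$ is increasing in $X_1$. If $t_1\ge0$, then $\Phi$ is concave. In the remaining case $\kappa_1<0$ and $\kappa_1+\kappa_2\ge0$, so $\kappa_j>0$ for all $j\ge2$.

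Evaluate $Q$ at $y_j=1/\kappa_j$ for $j\ge2$ and $y_1=-\sum_{j\ge2}y_j$. This shows that the numbers $s_j\triangleq|\kappa_1|/\kappa_j$, $j\ge2$, have sum at most one. Put $r_j\triangleq Z_j(T)/Z_j(T^\circ)$. The hypothesis reads $\sum_j(r_j-1)/\kappa_j\le0$. By the weighted arithmetic-geometric mean inequality,

$$r_1\ge1+\sum_{j\ge2}s_j(r_j-1)\ge\prod_{j\ge2}r_j^{s_j}.$$

Hence $\Phi(T)-\Phi(T^\circ)=\sum_j(\log r_j)/\kappa_j\le0$. ∎

**Lemma 3.** Suppose that $Q$ is positive semidefinite and $t_1>-1$. A list containing the head of an optimal standard code can be computed in polynomial time.

*Proof.* Take an optimal standard code, with maximum length $B$ and level weights $\omega_k$. For a sufficiently small $\epsilon>0$, put $g_k\triangleq2^k(1+\epsilon)^k\omega_k$. Give the cell $(i,k)$ the *density* $p_ig_k$, and let its cost be density times width.

Let $\mathbf l$ be a standard code of least total cost among all codes with lengths at most $B$. Since $\epsilon$ is small, $\mathbf l$ also minimizes $\sum_k\omega_kT_k$ among these codes. By Lemma 2, $\mathbf l$ is optimal for Problem 1.

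We have $g_{k+1}\ge(1+c)g_k$, where $1+c\triangleq2a_1>1$. Cells on different levels have different densities. Their order is determined by the signs of $O(n^4)$ known linear forms in $(\lambda_1,\dots,\lambda_d)$, a zero sign meaning that the deeper cell is denser. Since $d$ is fixed, all sign patterns can be listed in polynomial time. We may therefore assume that $B$ and this order are known.

It remains to show that $m_1,\dots,m_{k-1}$ leave only $O(1)$ candidates for $m_k$, since this gives $2^{O(H)}$ heads. Let $k\le B$ and $m_0\triangleq n$. The Kraft equality determines $N\triangleq\sum_{r\ge k}2^{k-r}m_r$. Define

$$J(i)\triangleq i+\sum_{k<r\le B}2^{k-r}\,\#\{i':p_{i'}g_r<p_ig_k\}.$$

This function is known, and $J(i+1)\ge J(i)+1$. Fix an integer $b$ with $(1+c)(1-2^{-b})\ge1$. It suffices to prove that, if $0<m_k<m_{k-1}$, then

$$J(m_k)\le N+2,\qquad J(m_k+1)\ge N-2^{b+2}.\tag{2}$$

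We use the following elementary fact. If powers of two, each at most $2^{-r}$, have sum at least $2^{-r}$, then some of them sum to exactly $2^{-r}$.

*First inequality.* Let $\theta\triangleq p_{m_k}g_k$, and let $k'\ge k$ be the length of symbol $m_k$. Call a cell *missing* if it is not in the code, lies on a level in $(k,B]$, and has density below $\theta$. A symbol $i$ with missing cells has $l_i\ge k'$. Its first missing cell is $(i,l_i+1)$, which carries at least half of its missing width.

These first cells have total width below $2^{-k'}$. Otherwise some of them could replace the cell $(m_k,k')$ at lower cost. The total missing width is thus below $2\cdot2^{-k}$, which gives the first inequality.

*Second inequality.* Let $\theta\triangleq p_{m_k+1}g_k$. Symbol $m_k+1$ has length $k-1$, and lengthening it costs $\theta2^{-k}$. Hence no shortening of other codewords removes width at most $2^{-k}$ and cost more than $\theta2^{-k}$.

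Call a cell of the code *excess* if its level exceeds $k$ and its density exceeds $\theta$. The excess cells of a symbol form a final segment of its codeword. Two families of excess cells each have total width below $2^{-k}$:

- The excess cells that end a codeword. Otherwise some of them have total width exactly $2^{-k}$ and could be removed.
- The cells on levels at least $k+b$ that directly follow an excess cell. These have density above $(1+c)\theta$. If their width were at least $2^{-k}$, removing them deepest first would reach a width in $((1-2^{-b})2^{-k},2^{-k}]$, of cost above $\theta2^{-k}$.

Every symbol with excess cells has a cell in one of these families at most $b$ levels after its first excess cell. The total excess width is therefore below $2^{b+1}\cdot2\cdot2^{-k}$. This proves (2). ∎

### B. The Remaining Levels

Throughout this subsection assume that $H<n$, $\alpha_\infty=0$, $d\ge2$ and $\kappa_{d-1}+\kappa_d\ge0$. Then $a\triangleq a_d>1$. Fix a constant $\delta\in(0,1)$ with

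$$1+\delta\le a,\qquad(1-\delta)-(1+\delta)a_{d-1}/a\ge\delta.\tag{3}$$

Suppose that the head of an optimal standard code $\mathbf l^*$ is given, and let $T^*$ belong to $\mathbf l^*$. By the Kraft equality, the head determines the integer $\pi_H\triangleq\sum_{k>H}2^{H-k}m_k$.

A *completion* is an integer vector $\pi=(\pi_H,\dots,\pi_n)$ with this first entry, with $\pi_n=0$, and with

$$0\le m_k\triangleq2\pi_{k-1}-\pi_k\le m_H\qquad(H<k\le n).$$

Together with the head it defines $T(\pi)\triangleq(S(m_k))_{k\le n}$. The $m_k$ are not required to decrease. Let $\pi^*$ be the completion corresponding to $\mathbf l^*$.

Define

$$W(T)\triangleq2^{-\kappa_d\sum_{j<d}\alpha_jK_j(T)},\qquad\text{so that}\qquad2^{\kappa_d\Phi}=Z_d/W .$$

For $T\ge0$ we have $W\le1$. Put $\rho^*\triangleq Z_d(T^*)/W(T^*)$.

Comparison with a fixed-length code gives $\Phi(T^*)\le\lceil\log n\rceil$. Hence $\rho^*$ and all $Z_j(T^*)$ lie between $n^{-O(1)}$ and $n^{O(1)}$. Here and below, these exponents do not depend on $C$.

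Let $\mathcal R$ be the set of vectors that agree with $T^*$ on the first $H$ levels and have their other entries in $[0,2]$. On $\mathcal R$ we have $Z_j\ge1$ if $t_j\ge0$, and $|Z_j-Z_j(T^*)|\le2a_j^H$ if $t_j<0$. So, for large $C$, every $\lambda_j$ is at most $n^{O(1)}$ on $\mathcal R$.

On the convex set $\mathcal R'\triangleq\{T\in\mathcal R:Z_d(T)\le2\rho^*\}$, which contains $T^*$, we also have $\lambda_d\ge n^{-O(1)}$. For large $C$ it follows that

$$\lambda_da^{k-1}\le\omega_k\le(1+\delta)\lambda_da^{k-1}\qquad(T\in\mathcal R',\ k>H).\tag{4}$$

Thus the largest exponent almost determines the deep levels. The *merging rule* for this exponent builds sorted lists $V_k$ of *packages* as follows. The list $V_n$ is empty. The list $A_k$ is the sorted union of $V_k$ and the *items* $p_1,\dots,p_{m_H}$. Finally,

$$V_{k-1}(i)\triangleq a\,\big(A_k(2i-1)+A_k(2i)\big).$$

Let $F_k(i)$ be the sum of the first $i$ entries of $V_k$, or $\infty$ if there are fewer than $i$. Then

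$$F_{k-1}(i)=a\min_{0\le 2i-i'\le m_H,\ i'\ge0}\{S(2i-i')+F_k(i')\}.$$

By induction, $F_k(i)$ is the least value of $\sum_{r>k}a^{r-k}S(m_r)$ subject to $\pi_k=i$.

A completion *selects* from $A_k$ the first $m_k$ items and the first $\pi_k$ packages, which are $2\pi_{k-1}$ entries in all. It is *admissible* if, on every level $k>H$, each selected entry is at most $1+\delta$ times each unselected entry.

**Lemma 4.**

1. If $T(\pi)\in\mathcal R'$, then sorting $m_{H+1},\dots,m_n$ in decreasing order gives a code of pay-off at most $\Phi(T(\pi))$.
2. The completion $\pi^*$ minimizes $Z_d/W$ over all completions, and it is admissible.
3. The admissible completions are closed under coordinatewise minimum and maximum.

*Proof.* 1. Sorting does not decrease $\sum_k2^{-k}m_k$, so the Kraft inequality holds. It does not increase $X_d$, so the segment from $T(\pi)$ to the sorted vector lies in $\mathcal R'$. By (3) and (4), $\omega_k$ is nondecreasing in $k>H$ at every point of this segment. Hence $\Phi$ does not increase along it.

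2. Part 1 gives $Z_d/W\ge\rho^*$ for completions in $\mathcal R'$. For all others, $Z_d/W\ge Z_d>2\rho^*$.

Next give each cell $(i,k)$ with $k>H$ the cost $p_ia^k$ if it belongs to $\mathbf l^*$, and $(1+\delta)p_ia^k$ otherwise. If a completion $\pi$ were cheaper than $\pi^*$, then $T=T(\pi)$ would satisfy

$$(1+\delta)\sum_ka^k(T_k-T_k^*)^+<\sum_ka^k(T_k^*-T_k)^+ .$$

The segment from $T^*$ to $T$ would lie in $\mathcal R'$, and by (4) $\Phi$ would strictly decrease along it. This is impossible, so $\pi^*$ is cheapest.

Run the merging rule with the correspondingly modified items, which are still sorted. By the recursion for $F_k$, a cheapest completion selects smallest entries on every level. Each modified item or package lies between one and $1+\delta$ times the original. Hence $\pi^*$ is admissible.

3. Take list entries to be $0$ before the start of a list and $\infty$ after its end. The conditions on level $k$ are

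$$m_k\ge0,\quad m_k\le m_H,\quad p_{m_k}\le(1+\delta)V_k(\pi_k+1),\quad V_k(\pi_k)\le(1+\delta)p_{m_k+1}.$$

Each condition is preserved by increasing one of $\pi_{k-1},\pi_k$, and by decreasing the other. Any such condition is preserved under minimum and maximum. ∎

The next lemma shows that, among admissible completions, flattening the tree moves all the lower-order terms in the same direction.

**Lemma 5.** Let $\pi\le\pi'$ be admissible. Put $f\triangleq T(\pi)-T(\pi')$ and $D_k\triangleq F_k(\pi'_k)-F_k(\pi_k)\ge0$. For $j<d$,

$$\delta\sum_{k>H}a_j^{k-1}D_k\le X_j(f)\le2\sum_{k>H}a_j^{k-1}D_k.\tag{5}$$

Moreover, $X_j(T(\pi))\le nX_d(T^*)$ for $j<d$.

*Proof.* Let $E$ and $E'$ be the sets selected from $A_k$ by $\pi$ and $\pi'$, of sizes $N\le N'$. The sum over $E'$ minus the sum over $E$ equals $D_k-f_k$.

The set $E\setminus E'$ consists of at most $\pi'_k-\pi_k$ items. Pair them with distinct packages in $E'\setminus E$. By admissibility of both completions, paired entries agree within a factor $1+\delta$. Their differences total at most $\delta D_k$ in absolute value.

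Let $e_1\le\dots\le e_{N'-N}$ be the unpaired entries of $E'\setminus E$. The $N+s$ entries of $E\cup\{e_1,\dots,e_s\}$ are at most $(1+\delta)e_s$. The entries outside $E'$, together with $e_s,e_{s+1},\dots$, are at least $e_s/(1+\delta)$, and only $N+s-1$ other entries exist. Hence $e_s$ and $A_k(N+s)$ agree within a factor $1+\delta$. Since $\sum_sA_k(N+s)=D_{k-1}/a$, we obtain

$$|f_k-D_k+D_{k-1}/a|\le\delta\,(D_k+D_{k-1}/a).$$

Multiply by $a_j^{k-1}$ and sum over $k>H$. Using $D_H=D_n=0$ and (3) gives (5).

The same comparison, made between the empty set and $E$, gives

$$S(m_k)+F_k(\pi_k)\le(1+\delta)F_{k-1}(\pi_{k-1})/a .$$

Also $F_H(\pi_H)\le a^{1-H}X_d(T^*)$, and $(1+\delta)a_j\le a$ by (3). Therefore $a_j^{k-1}S(m_k)\le X_d(T^*)$ for $k>H$. This is also true for $k\le H$, which proves the last claim. ∎

**Theorem 2.** Under the assumptions of this subsection, for every $\rho\ge0$ the function $\pi\mapsto Z_d(T(\pi))-\rho W(T(\pi))$ is submodular on the admissible completions.

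*Proof.* Let $\pi,\pi'$ be admissible. Since $S$ is convex, $S(2\pi_{k-1}-\pi_k)$ is submodular. Thus, coordinatewise,

$$T(\pi\vee\pi')\le T^1\triangleq T(\pi)+T(\pi')-T^0,\qquad T^0\triangleq T(\pi\wedge\pi').$$

So $Z_d$ is submodular. Since $W$ is decreasing in each coordinate, it remains to prove

$$W(T^0)+W(T^1)\ge W(T(\pi))+W(T(\pi')).\tag{6}$$

The four points in (6) span a parallelogram in $\mathcal R$, with sides $f\triangleq T^0-T(\pi)$ and $f'\triangleq T^0-T(\pi')$. At any of its points, put $y_j\triangleq\lambda_jX_j(f)$ and $y'_j\triangleq\lambda_jX_j(f')$ for $j<d$. These are nonnegative by (5). By (1),

$$\partial_f\partial_{f'}W=(\ln2)^2\kappa_dW\Big[\kappa_d\sum_{j<d}y_j\sum_{j<d}y'_j+\sum_{j<d}\kappa_jy_jy'_j\Big].$$

Lemma 5 gives $X_{d-1}\le n^{O(1)}$ on the parallelogram, so $\lambda_{d-1}\ge n^{-O(1)}$. For $j<d-1$, inequality (5) then yields

$$y_j\le n^{O(1)}(a_j/a_{d-1})^H\,y_{d-1}.$$

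Put $\bar y\triangleq\sum_{j<d-1}y_j$, and define $\bar y'$ likewise. For large $C$ we have $\bar y\max_j|\kappa_j|\le\kappa_dy_{d-1}$. The bracket is therefore at least

$$(\kappa_d+\kappa_{d-1})\,y_{d-1}y'_{d-1}+\big(\kappa_dy_{d-1}-\bar y\max_j|\kappa_j|\big)\bar y'\ge0 .$$

Integrating over the parallelogram gives (6). ∎

### C. An Algorithm for Computing the Optimal Code

We use the following result [16]. Consider a family of sets closed under union and intersection, specified by its least and greatest members and by the least member containing each element. A rational submodular function on this family can be minimized in polynomial time from a value oracle.

Represent $\pi$ by the set $U=\{(k,i):1\le i\le\pi_k\}$. Each condition in the proof of Lemma 4(3) is a conjunction of implications between statements of the form $\pi_k\ge i$. The required description of the admissible family is therefore found by graph reachability.

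The function $G$ of Theorem 2 may take irrational values. Let $\hat G$ be a rational approximation with error at most $\epsilon/2$. For incomparable sets,

$$|U\cup U'|^2+|U\cap U'|^2-|U|^2-|U'|^2\ge2 .$$

Hence $\hat G(U)-\epsilon|U|^2$ is exactly submodular. Its minimizer minimizes $G$ within $O(n^4\epsilon)$.

On completions, $1\le Z_d\le2^{O(n)}$ and $2^{-O(n)}\le W\le1$. So, whenever $\rho\ge\rho^*$, this minimizer satisfies $Z_d/W\le\rho+2^{O(n)}\epsilon$. Bisection on $\rho$ therefore finds a completion with $Z_d/W\le\rho^*+2^{-b}$, in time polynomial in $b$ and the input size.

> **Algorithm 1.**
> 1. List the candidate heads.
> 2. If $\alpha_\infty>0$ or $H\ge n$, regard each head as a whole code and go to Step 5.
> 3. For each head, apply the merging rule and construct the admissible family.
> 4. Minimize $Z_d/W$ by bisection to precision $2^{-b}$, and sort the resulting $m_k$. Abandon a head if the computation fails or exceeds the time bound valid for an optimal head.
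> 5. Return the best valid code found.

*Proof of Theorem 1, parts 1 and 3.* The case $d=1$, $\alpha_\infty=0$ is solved in [2], [4]–[6]. Otherwise, use in Step 1 the list of Lemma 3 for part 1, and all $(n+1)^H$ vectors for part 3.

If $\alpha_\infty>0$, an optimal code has maximum length at most $\lceil\log n\rceil/\alpha_\infty\le H$. It is therefore determined by its head, as it is when $H\ge n$.

In the other cases Section II-B applies, because positive semidefiniteness implies $\kappa_{d-1}+\kappa_d\ge0$. For an optimal head, Step 4 finds a completion in $\mathcal R'$. By Lemma 4(1), the resulting code is within $O(2^{-b})$ of optimal. By Lemma 1, a polynomially large $b$ makes it exactly optimal, and Step 5 can be carried out exactly. ∎

## III. Complexity of Optimal Codeword Lengths

### A. Hardness for Negative Definite Pay-Offs

This subsection proves Theorem 1(2) by reduction from Subset Sum. An instance consists of positive integers $c_0,c_1,\dots,c_N$, and asks for $x\in\{0,1\}^N$ with $\sum_bx_bc_b=c_0$. Choose $L\ge N$, polynomial in the input size and larger than a suitable constant, with $\sum_{b\ge0}c_b\le2^L$. The notation $o(\cdot)$ refers to $L\to\infty$.

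The source will have one dominant symbol and many rare ones. To first order the pay-off is then linear, and exponentially many codes will tie. The second-order term, $-Q$, will measure the distance to a target.

Evaluate $\lambda_j$ and $\omega_k$ at $T=0$, and put $g_k\triangleq2^k\omega_k$. For symbols with positive weights $w(x)$, define

$$Y_j(\mathbf l)\triangleq\lambda_j\sum_xw(x)\sum_{k\le l(x)}a_j^{k-1},\qquad\Lambda\triangleq\sum_jY_j .$$

Since $2a_d>1$, there are constants $c>0$ and $k_0$ such that

$$g_k\ge(1+c)g_r\qquad(k\ge k_0,\ r<k).\tag{7}$$

*An expansion.* Let $\psi(k)\in\mathbb R^d$ have coordinates $\lambda_ja_j^{k-1}/\omega_k$, and let $s$ be a common denominator of the $t_j$. Then $\psi(k)$ is a rational function of $2^{-k/s}$, analytic at zero. It is not a polynomial, because $d\ge2$. Keeping the nonzero terms of its Taylor series gives, for large $k$,

$$2^{-k}\psi(k)=\sum_{i\ge0}z_i^kv_i,\qquad\tfrac12=z_0>z_1>\cdots,\qquad v_i\ne0,\qquad z_i^{-s}\in\mathbb Z .$$

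The coordinates of $\psi(k)$ sum to one, so those of $v_i$ sum to zero for $i\ge1$. Let $q$ be the least positive index with a relation $v_q=\sum_{1\le i<q}\beta_iv_i$. Then $v_1,\dots,v_{q-1}$ are linearly independent, and some $\beta_i$ is nonzero. For $1\le i\le q$ define

$$P_i(z)\triangleq\prod_{0\le i'<i}\big(1-z^s/z_{i'}^s\big).$$

This polynomial has integer coefficients and constant term one, and $P_i(z_i)>0$.

*Gadgets.* A *gadget of type $i$* has a depth $h$, a multiplier $\theta$, and a polynomial $R=\nu P_i$, where $\nu$ is a nonzero integer. For each term $R_rz^r$ it contains $|R_r|$ symbols of *class* $k=h+r$. Such a symbol has weight $\theta/g_k$ and *allowed lengths* $k-1$ and $k$. Its *reference length* is $k-1$ if $R_r>0$, and $k$ otherwise.

Suppose that all lengths are allowed. Let $e_r$ be the total change of length, relative to the reference, in class $h+r$. Then $e_r$ lies between $0$ and $R_r$. Call $e(z)\triangleq\sum_re_rz^r$ the *deviation* of the gadget. It lowers the Kraft sum by $2^{-h}e(1/2)$, raises $\Lambda$ by $\theta2^{-h}e(1/2)$, and changes $Y$ by

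$$\theta\sum_{i'=0}^{i}z_{i'}^h\,e(z_{i'})\,v_{i'}+O(z_{i+1}^h).\tag{8}$$

*The instance.* Choose a small constant $\epsilon>0$, and then a large integer constant $\Delta$. For $b=1,\dots,N$, take a *main gadget* of type $q$, with depth $h_b\triangleq L^2+\Delta b$ and $\theta=\nu=1$. Put

$$u_b\triangleq z_q^{h_b}P_q(z_q),\qquad\tau\triangleq4^{-L}u_N .$$

For each $b$ and each $i<q$ with $\beta_i\ne0$, take a gadget of type $i$ satisfying

$$\theta\,\nu\,z_i^hP_i(z_i)=-\beta_i(u_b-\tau c_b),\qquad|\theta-1|\le\epsilon .\tag{9}$$

To obtain it, choose $h$ so that the required value of $|\theta\nu|$ lies between $2/\epsilon$ and $O(1/\epsilon)$. Then let $\nu$ be an integer within distance one of the required value of $\theta\nu$.

The depth of this gadget is $h_b\log z_q/\log z_i+O(1)$, where the error is independent of $\Delta$. Hence the depths of any two gadgets differ by at least $\Delta/2$. The possible deviations belong to a finite set that is independent of $\Delta$ and $L$.

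Finally, add $O(L^2)$ *filler* symbols so that the reference lengths form a complete code $\mathbf l^0$. A filler has a single allowed length $k\ge k_0$ and weight $2/(g_k+g_{k+1})$. The lengths come from the binary expansion of the remaining Kraft mass, with its large terms split into copies of $2^{-k_0}$.

Let $n$ be the number of symbols constructed, and put

$$Y^\circ\triangleq Y(\mathbf l^0)+\tau c_0v_q .$$

Call a code *balanced* if all its lengths are allowed and every deviation satisfies $e(1/2)=0$. Balanced codes are complete.

**Lemma 6.** Every balanced code has $\Lambda=\Lambda(\mathbf l^0)$. Every other complete code has $\Lambda\ge\Lambda(\mathbf l^0)+\Omega(2^{-n})$.

*Proof.* See Appendix B. ∎

**Lemma 7.** If the Subset Sum instance has a solution, then some balanced code has $\|Y-Y^\circ\|=o(\tau)$. Conversely, there is a constant $c_*>0$ with the following property. If a balanced code has $\|Y-Y^\circ\|\le c_*\tau$, then its main gadgets have deviations $x_bP_q$, where $x$ solves the instance.

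*Proof.* See Appendix C. ∎

*Proof of Theorem 1, part 2.* Let $\eta\triangleq2^{-n^2}$. Give a filler $x$ the probability $\eta w(x)$. Give a gadget symbol $x$ of class $k$ the probability

$$\eta w(x)\Big(1+\eta\ln2\sum_j\kappa_jY_j^\circ\psi_j(k)\Big).\tag{10}$$

Round these numbers to dyadic rationals with error at most $\eta^3$. This takes polynomial time, since all real constants involved are rational functions of $2^{1/s}$ and $\ln2$. Assign the remaining probability to one further, dominant, symbol.

The pay-off is strictly increasing in every length, so an optimal code is complete. If the dominant symbol has length at least two, the pay-off is at least $1+\Omega(1)$. If it has length one, the other lengths are $l(x)+1$ for a complete code $\mathbf l$. Taylor's formula and (1) then give

$$\mathbb L=1+\eta\Lambda(\mathbf l)\pm\eta^22^{O(n)} .$$

Thus the dominant symbol has length one in an optimal code, and by Lemma 6, $\mathbf l$ is balanced.

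On balanced codes, the correction in (10) contributes a constant plus $\eta^2\ln2\sum_j\kappa_jY_j^\circ Y_j(\mathbf l)$. By (1), the second-order Taylor term is $-\frac12\eta^2\ln2\,Q(Y(\mathbf l))$. Completing the square gives

$$\mathbb L=\text{const}-\tfrac12\eta^2\ln2\;Q\big(Y(\mathbf l)-Y^\circ\big)\pm\eta^32^{O(n)} .$$

By Lemma 6, the coordinates of $Y(\mathbf l)-Y^\circ$ sum to zero. On that hyperplane $-Q$ is the square of a norm. Also $\tau\ge2^{-O(n)}$, so the error term is $o(\eta^2\tau^2)$.

If the instance has a solution, every optimal code therefore has $\|Y-Y^\circ\|=o(\tau)$. By Lemma 7, its main gadgets display a solution. Reading them and checking the sum decides Subset Sum. ∎

### B. The Two-Parameter Pay-Off and Pointwise Redundancy

For the two-parameter pay-off with $t>0$ there is a simpler algorithm. It also covers the combination of average redundancy and exponential pointwise redundancy, which [1] notes had been investigated only for $\alpha\in\{0,1\}$. Up to an additive constant, the two pay-offs are the cases $\beta=1$ and $\beta=1+t$ of

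$$(1-\alpha)\sum_ip_il_i+\frac\alpha t\log\sum_ip_i^\beta2^{tl_i}.\tag{11}$$

**Theorem 3.** Let $t>0$ and $1\le\beta\le1+t$. There is a list of at most $n^2$ codes that contains a minimizer of (11) for every $\alpha\in(0,1)$. Given the numbers $p_i$, $p_i^\beta$ and $2^t$, it can be computed with $O(n^4)$ arithmetic operations and comparisons.

*Proof.* See Appendix D. ∎

## IV. Illustrative Examples

### A. Optimal codes for all $\alpha$

Let $\mathbf p=\frac1{20}(1,1,2,4,12)$, with pay-off $\alpha\mathbb K_2+(1-\alpha)\mathbb K_0$. There are three standard codes.

| $\mathbf l$ | $\mathbb K_0$ | $\mathbb K_2$ | Optimal for (rounded) |
|---|---|---|---|
| $(4,4,3,2,1)$ | $1.7$ | $\frac12\log37.6$ | $\alpha\le0.320$ |
| $(3,3,3,3,1)$ | $1.8$ | $\frac12\log28$ | $0.320\le\alpha\le0.583$ |
| $(3,3,2,2,2)$ | $2.1$ | $\frac12\log20.8$ | $\alpha\ge0.583$ |

The middle code is optimal for neither criterion alone.

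### B. The threshold

For $\alpha\mathbb K_{-1/2}+(1-\alpha)\mathbb K_1$ with rational $\alpha$,

$$\kappa_1+\kappa_2=\frac1{1-\alpha}-\frac1{2\alpha}.$$

The problem is therefore polynomial at $\alpha=0$, NP-hard for $0<\alpha<1/3$, and polynomial again for $\alpha\ge1/3$.

### C. A hardness gadget

For $\alpha\mathbb K_{-1}+(1-\alpha)\mathbb K_0$ one has $z_i=2^{-1-i}$, $q=2$ and $P_2=1-6z+8z^2$. Switching a main gadget adds one cell on level $h$, removes six on level $h+1$, and adds eight on level $h+2$. This preserves the Kraft sum and changes $Y$ by only $\Theta(8^{-h})$. A gadget at depth about $3h/2$ cancels this change, except for a remainder proportional to $c_b$.

## V. Conclusion and Future Directions

Every fixed rational convex combination of average length, maximum length and finitely many exponential lengths with positive exponents can be minimized exactly over binary prefix codes in polynomial time. For combinations of two finite exponents greater than $-1$, the sign of $t_1/\alpha_1+t_2/\alpha_2$ separates polynomial from NP-hard pay-offs.

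The classification is not complete for three or more exponents of mixed sign, where $Q$ may be indefinite. The cases covered only by Theorem 1(3) are not NP-hard unless NP has quasi-polynomial algorithms, but polynomial time is not established for them here. Mixtures with infinitely many exponents, and nonbinary code alphabets, are also left open.

## Appendix: Proofs

### A. Proof of Lemma 1

The theorem of Baker and Wüstholz [17] implies the following. Fix $r$ and a real number field. Let $\gamma_1,\dots,\gamma_r$ be positive elements of logarithmic height at most $M\ge2$, and let $b_i$ be integers with $|b_i|\le2^M$. Then $\sum_ib_i\ln\gamma_i$ is zero or has absolute value at least $\exp(-O(M^{r+1}))$.

The difference of two pay-offs, multiplied by $\ln2$, is a rational combination of $\ln2$ and the logarithms of at most $2d$ numbers $Z_j$. These numbers lie in $\mathbb Q(2^{1/s})$, where $s$ is a common denominator of the $t_j$. Their heights, and the bit lengths of the coefficients, are polynomial in $I$. Clearing denominators proves the lemma. ∎

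### B. Proof of Lemma 6

Let $\mathbf l$ be complete, and let $\bar l(x)$ be the allowed length nearest to $l(x)$. Put

$$\xi\triangleq\sum_x\big|2^{-l(x)}-2^{-\bar l(x)}\big| .$$

For a gadget $G$, put $\zeta_G\triangleq2^{-h}e(1/2)$, where $e$ is its deviation in $\bar{\mathbf l}$. Since $\mathbf l$ and $\mathbf l^0$ are complete,

$$\sum_x\big(2^{-\bar l(x)}-2^{-l(x)}\big)=-\sum_G\zeta_G .$$

A nonzero $\zeta_G$ has magnitude within constant factors of $2^{-h}$. For large $\Delta$, the separation of the depths gives

$$\sum_G|\zeta_G|\le2\Big|\sum_G\zeta_G\Big|\le2\xi .\tag{12}$$

The cell $(x,k)$ contributes $w(x)g_k2^{-k}$ to $\Lambda$. By (7), there is a constant $c'>0$, the same for all small $\epsilon$, with the following two properties. If $k$ exceeds the allowed lengths of $x$, then $w(x)g_k\ge1+c'$. If $k$ is at most the least allowed length, then $w(x)g_k\le1-c'$. Therefore

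$$\Lambda(\mathbf l)-\Lambda(\bar{\mathbf l})\ge c'\xi-\sum_G\zeta_G,\qquad\Lambda(\bar{\mathbf l})-\Lambda(\mathbf l^0)=\sum_G\theta_G\zeta_G .$$

Adding these and using (12) gives $\Lambda(\mathbf l)-\Lambda(\mathbf l^0)\ge(c'-2\epsilon)\xi$.

Take $\epsilon\le c'/4$. If $\xi>0$, then $\xi\ge2^{-n}$. If $\xi=0$, then (12) shows that $\mathbf l$ is balanced, and $\Lambda(\mathbf l)=\Lambda(\mathbf l^0)$. ∎

### C. Proof of Lemma 7

A gadget of type $i$ belonging to index $b$ has $z_i^h=\Theta(u_b)$ and $h=\Theta(L^2)$. Since $u_1/\tau=2^{O(L)}$, the error terms in (8), summed over all gadgets, are $o(\tau)$.

Suppose that $x$ solves the instance. Give every gadget belonging to index $b$ the deviation $x_bR$. This code is balanced. By (8) and (9), index $b$ changes $Y$ by

$$x_b\big(u_b-(u_b-\tau c_b)\big)v_q=x_b\tau c_bv_q,$$

apart from the error terms. Hence $\|Y-Y^\circ\|=o(\tau)$.

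Conversely, let a balanced code have $\|Y-Y^\circ\|\le c_*\tau$. Denote the deviation of the main gadget $b$ by $e_b$. Substitute $v_q=\sum_i\beta_iv_i$ in (8), and use the independence of $v_1,\dots,v_{q-1}$. For each $1\le i<q$ this gives

$$\sum_{G\text{ of type}\ \ge i}\theta_Gz_i^{h_G}e_G(z_i)+\beta_i\Big(\sum_bz_q^{h_b}e_b(z_q)-\tau c_0\Big)=O(c_*\tau).\tag{13}$$

Gadgets of type greater than $i$ have $z_i^{h_G}\ge u_12^{\Omega(L^2)}$. All other terms of (13) total $O(Nu_1)$. The nonzero values $|e_G(z_i)|$ lie between positive constants, and the depths are separated by $\Delta/2$. So if some gadget of type greater than $i$ had $e_G(z_i)\ne0$, the shallowest one would violate (13).

It follows that the deviation of every gadget of type $i$ vanishes at $z_0,\dots,z_{i-1}$. It is a polynomial of degree at most $i$ in $z^s$, so it is a multiple of $P_i$. Comparing constant terms shows that the factor is an integer between $0$ and $\nu$. In particular $e_b=x_bP_q$ with $x_b\in\{0,1\}$.

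Fix $i$ with $\beta_i\ne0$, and write the deviation of the type-$i$ gadget of index $b$ as $r_bR$. Then $r_b\in[0,1]$ has a bounded denominator. By (9), equation (13) becomes

$$\sum_b(x_b-r_b)u_b+\tau\Big(\sum_br_bc_b-c_0\Big)=O(c_*\tau).$$

The second term is at most $2^{-L}u_N$ in absolute value, and $u_{b+1}=z_q^\Delta u_b$. For large $\Delta$ and $L$ this forces $r_b=x_b$ for all $b$. The integer $\sum_bx_bc_b-c_0$ is then $O(c_*)$, and hence zero for small $c_*$. ∎

### D. Proof of Theorem 3

Associate with each complete code the point $(\sum_ip_il_i,\ \sum_ip_i^\beta2^{tl_i})$. By strict concavity of the logarithm, the point of a minimizer of (11) is the unique minimizer of a linear function with positive coefficients. It is therefore a vertex of the lower left boundary of the convex hull.

Up to scaling and an additive constant, such a linear function is the sum of the cell costs $p_i+\lambda p_i^\beta2^{tk}$, for some $\lambda>0$. These costs increase with $k$, so Package-Merge minimizes their sum in $O(n^2)$ operations [8], [9].

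Divide costs by widths. The items on level $k$ are then $\varphi_{\lambda,k}(2^kp_i)$, where

$$\varphi_{\lambda,k}(u)\triangleq u+\lambda2^{(1+t-\beta)k}u^\beta .$$

The packages are the averages of consecutive pairs in the list of level $k+1$. Let items precede packages in ties. The output is determined by $\pi_0=n-1$ and the numbers $\pi_k$ of packages among the first $2\pi_{k-1}$ entries of level $k$.

Now replace $\lambda$ by $r\lambda$, with $r>1$. The items on level $k$ are transformed by the increasing map

$$G_k(y)\triangleq\varphi_{r\lambda,k}\big(\varphi_{\lambda,k}^{-1}(y)\big)=ry-(r-1)\varphi_{\lambda,k}^{-1}(y).$$

Since $\beta\ge1$, $G_k$ is convex. Since $\beta\le1+t$, we have $G_{k+1}\ge G_k$.

Suppose that each entry of the new list on level $k+1$ is at least $G_{k+1}$ of the old entry of the same rank. By Jensen's inequality, each new package on level $k$ is at least $G_k$ of the corresponding old package. The same then holds for the merged list on level $k$. The deepest level has only items, so by induction this is true on every level.

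Consequently an item that preceded a package still precedes it. Induction on $k$ shows that no $\pi_k$ increases. Since $0\le\sum_k\pi_k<n^2$, at most $n^2$ outputs occur as $\lambda$ varies, and the boundary has at most $n^2$ vertices.

To list them, find the two end vertices with lexicographic costs. Then repeatedly minimize the linear function that is constant on the segment between two consecutive known vertices [18]. This takes $O(n^2)$ calls of Package-Merge. ∎
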